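# A Short Proof of the Coverage Guarantee for Ranking and Contextual Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keslin et al. (2025) bound the optimality gap of a nearest neighbor decision rule by an order statistic of its $m$ leave-one-out gaps. Their main theorem states that this bound has coverage at least $1-\alpha$ when the covariates are i.i.d., one selection procedure is run independently at each design point, the gaps are evaluated exactly, and $m+1\ge 2/\alpha$. We give a short, self-contained proof of this theorem, with the same constants and the same treatment of ties. The proof consists of one sorting step and one sum. Under the same assumptions, it also validates an order statistic that is never larger than the original one and is often smaller.

**Keywords:** simulation • ranking and selection • nearest neighbor • conformal inference

## 1. Introduction

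A simulation is often too slow to run between the moment a covariate is observed and the moment a decision is due. Ranking and contextual selection (R&CS), introduced by Keslin et al. (2025), therefore does all of its simulation in advance. A ranking-and-selection (R&S) procedure chooses a decision at each of $m$ sampled covariates, and a future covariate inherits the decision of its nearest neighbor (NN) among them.

The main result about R&CS is Theorem 2 of that paper. For an i.i.d. design of size $m\ge 2/\alpha-1$ and independent R&S runs, it identifies an order statistic of the exact leave-one-out optimality gaps that bounds the future gap with probability at least $1-\alpha$. Its authors describe the proof as tedious and place it in an electronic companion.

This paper proves the theorem by counting. We let each of the $m+1$ covariates take a turn as the future one, and we sort the turns on which the bound fails by their gaps. The failures late in this list must be the NNs of many earlier ones. Because a point has only one NN, the list must be short.

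Section 2 reviews related work, and Section 3 defines the procedure. Section 4 contains the proof, followed by two consequences. Section 5 illustrates the constants, and Section 6 concludes.

## 2. Background

There are $p<\infty$ decisions, and decision $r$ has mean performance $\mu_r(\boldsymbol x)$ at covariate $\boldsymbol x\in\mathcal X$. Its optimality gap is

$$
L(\boldsymbol x,r)=\max_{1\le j\le p}\mu_j(\boldsymbol x)-\mu_r(\boldsymbol x).
$$

Covariates have distribution $\mathcal F$, and $d$ is a metric on $\mathcal X$. All functions are assumed measurable, and $\alpha\in(0,1)$.

Three of our ingredients are known.

- Counting the points at which a bound would fail, and then averaging by exchangeability, is the standard method of conformal inference (Vovk et al. 2005). The closest model for our argument is the count of "strange" points in the jackknife+ proof of Barber et al. (2021); see also Gasparin (2026).
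- Keslin et al. (2025) already regard the future covariate as an unobserved $(m+1)$st design point.
- Deleting a point changes an NN prediction only where that point was the neighbor. This fact underlies the leave-one-out analyses of Rogers and Wagner (1978) and Devroye and Wagner (1979).

The R&CS bound is an ordinary jackknife bound, so the jackknife+ theorem does not apply to it. Barber et al. (2021, Theorem 5 and Section 5.5) do treat the ordinary jackknife for NN regression, with a coverage loss of $2/\sqrt m$. That loss is too large for the theorem considered here: it exceeds $0.05$ for every $m<1600$, whereas R&CS attains 95% coverage at $m=39$.

Our contribution is the sorted count in Lemma 1, which we have not found in earlier work. We know of no proof of the theorem besides the one in the electronic companion. We did not have access to that companion, so our comparison with it rests on the description in the published article. No result from these sources is used below.

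## 3. R&CS Classification Procedure

The procedure has three parts.

1. **Database.** Sample $\boldsymbol X_1,\dots,\boldsymbol X_m$ from $\mathcal F$. Run the R&S procedure at each $\boldsymbol X_i$, and record the selected decision $R_i$.
2. **Assessment.** For each $i$, find the NN $\boldsymbol X_{i'}$ of $\boldsymbol X_i$ among the other design points. The *leave-one-out gap* of $i$ is $L(\boldsymbol X_i,R_{i'})$. Sort these gaps as $\hat\Delta_{m,(1)}\le\dots\le\hat\Delta_{m,(m)}$.
3. **Classification.** Give a new covariate $\boldsymbol X$ the decision of its NN in the database. Denote the resulting optimality gap by $\hat\Delta_m(\boldsymbol X)$.

We work in the setting of Assumptions 5 and 6 and Figure 1 of Keslin et al. (2025).

**Assumption 1** (Design Independence). *The covariates $\boldsymbol X_1,\dots,\boldsymbol X_m,\boldsymbol X$ are i.i.d., and the decisions $R_i$ come from independent runs of one R&S procedure.*

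**Assumption 2** (Classifier). *Every NN is determined by $d$, with ties resolved in favor of the smallest index.*

Nothing is assumed about the accuracy of the R&S procedure or the form of the $\mu_j$. The distribution $\mathcal F$ may have atoms.

## 4. Supporting Theory

### 4.1. Finite-Sample Coverage

Put $n=m+1$ and $\boldsymbol X_n=\boldsymbol X$, with $m\ge2$. Let $R_n$ be the result of one more independent R&S run at $\boldsymbol X_n$, introduced only for the proof. The $n$ pairs $(\boldsymbol X_i,R_i)$ are then i.i.d.

For $h=1,\dots,n$, *experiment $h$* is R&CS with $\boldsymbol X_h$ as the new covariate and the other $m$ pairs, in their original order, as the database. Experiment $n$ is the real one. Fix an integer $k\in\{1,\dots,m\}$. Say that $h$ *fails* if, in experiment $h$, the gap of the new covariate exceeds the $(n-k)$th smallest leave-one-out gap. Let $s$ be the number of indices that fail.

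Each experiment applies the same rule to a fixed permutation of the i.i.d. pairs. All indices therefore fail with the same probability, and

$$
\Pr\{\hat\Delta_m(\boldsymbol X)>\hat\Delta_{m,(n-k)}\}=\mathrm E(s)/n. \tag{1}
$$

It remains to bound $s$, which we do for every realization of the data.

**Lemma 1.** *Under Assumption 2, if $s\ge k$, then $(s-k)(s-k+1)<2s$.*

**Proof.** Let $\nu(i)$ index the NN of $\boldsymbol X_i$ among all $n-1$ other covariates, and put $g_i=L(\boldsymbol X_i,R_{\nu(i)})$. In experiment $h$, the new covariate has gap $g_h$. Every $i\ne h$ with $\nu(i)\ne h$ has leave-one-out gap $g_i$, because removing a candidate other than the winner does not change the winner.

List the failing indices in nonincreasing order of $g$, and let $h$ be the $t$th on the list. Because $h$ fails, at most $m-(n-k)=k-1$ leave-one-out gaps in experiment $h$ are at least $g_h$. Yet all $t-1$ predecessors $i$ of $h$ on the list have $g_i\ge g_h$. Hence at least $t-k$ of them have $\nu(i)=h$.

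Only $s-1$ indices on the list are predecessors, and each has just one NN. Summing over $t=k+1,\dots,s$ gives

$$
1+2+\dots+(s-k)\le s-1. \qquad\square
$$

**Theorem 1** (Keslin et al. 2025, Theorem 2). *Let Assumptions 1 and 2 hold, and let $m+1\ge\lceil2/\alpha\rceil$. With $\xi=(\sqrt{\alpha(m+1)}-1)^2$, define $i^\star=m$ when $m+1<4/\alpha$ and $i^\star=\lceil m+1-\xi\rceil$ otherwise. Then*

$$
\Pr\{\hat\Delta_m(\boldsymbol X)\le\hat\Delta_{m,(i^\star)}\}\ge1-\alpha .
$$

**Proof.** Take $k=n-i^\star$. Thus $k=1$ if $2\le\alpha n<4$, and $k=\lfloor\xi\rfloor$ if $\alpha n\ge4$. In both cases $1\le k<\alpha n<n$. Any integer $s>\alpha n$ satisfies $s>k$ and

$$
(s-k)(s-k+1)\ge2s. \tag{2}
$$

In the first case, this holds because $k=1$ and $s\ge3$. In the second, $k\le(\sqrt s-1)^2$, so $s-k\ge2\sqrt s-1\ge\sqrt s$ and $s-k+1\ge2\sqrt s$.

Lemma 1 rules out (2), so the number of failures is always at most $\alpha n$. Now apply (1). $\square$

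This completes the proof of the main theorem. Ties in distance needed no separate argument because every experiment preserves the order of the indices. Ties in the gaps may be listed in any order.

Inequality (2) has slack, and removing it improves the order statistic.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $b=\lfloor\alpha(m+1)\rfloor$, and let $c$ be the largest integer with $c(c+1)/2\le b$. The conclusion of Theorem 1 holds with $i^\star$ replaced by*

$$
i^\circ=\lceil(1-\alpha)(m+1)\rceil+c,
$$

*and $i^\circ\le i^\star$.*

**Proof.** Take $k=n-i^\circ=b-c$. Because $2\le b\le m$, we have $1\le c<b$, so $1\le k\le m$. If $s\ge b+1$, then $s-k\ge c+1$. The first $c+1$ terms of $1+2+\dots+(s-k)$ add up to at least $b+1$, and $s-b-1$ positive terms remain. The sum is therefore at least $s$, contrary to Lemma 1. Hence $s\le b\le\alpha n$, and (1) gives the coverage.

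For the comparison, apply (2) with $k=n-i^\star$ to the integer $b+1$. By the definition of $c$, this gives $b+1-k\ge c+1$, which is $i^\circ\le i^\star$. $\square$

### 4.2. Asymptotic Coverage

In practice the gaps must be estimated. For completeness, we deduce the plug-in guarantee of Keslin et al. (2025, Theorem 3).

Given $\boldsymbol X_i$, the replications of decision $j$ are i.i.d. with finite mean $\mu_j(\boldsymbol X_i)$. Let $\overline Y_j(\boldsymbol X_i)$ be the average of the first $N(\boldsymbol X_i,j)$ of them, where the sample sizes may depend on the data. Put $N^\star=\min_{i,j}N(\boldsymbol X_i,j)$. Replace each leave-one-out gap by $\max_j\overline Y_j(\boldsymbol X_i)-\overline Y_{R_{i'}}(\boldsymbol X_i)$, and denote the order statistics of these estimates by $\overline\Delta_{m,(i)}$.

**Theorem 2.** *Fix $m$ with $m+1\ge\lceil2/\alpha\rceil$. Consider a sequence of R&S procedures for which Assumptions 1 and 2 hold and $N^\star\to\infty$ in probability. For every $\epsilon>0$, along this sequence,*

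$$
\liminf\ \Pr\{\hat\Delta_m(\boldsymbol X)\le\overline\Delta_{m,(i^\star)}+\epsilon\}\ge1-\alpha .
$$

*The same holds with $i^\circ$ in place of $i^\star$.*

**Proof.** For each of the $mp$ output streams, take the probability that some running average of length at least $M$ differs from the stream's mean by more than $\epsilon/2$. Let $\eta_M$ be the sum of these probabilities. It does not depend on the procedure, and $\eta_M\to0$ by the strong law of large numbers, applied conditionally on the design.

Outside an event of probability at most $\eta_M+\Pr\{N^\star<M\}$, every estimated gap is within $\epsilon$ of the exact one, and hence so is every order statistic. By Theorem 1 or Corollary 1, the probability in the statement is at least $1-\alpha-\eta_M-\Pr\{N^\star<M\}$. Take the limit along the sequence, and then let $M\to\infty$. $\square$

## 5. Illustration

Table 1 compares the two valid order statistics with the uncorrected conformal index. For the 79-point designs used by Keslin et al. (2025), the second largest exact leave-one-out gap already has 95% coverage, whereas Theorem 1 prescribes the largest.

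**Table 1.** Order Statistics for $1-\alpha=0.95$

| $m$ | $\lceil(1-\alpha)(m+1)\rceil$ | $i^\circ$ (Corollary 1) | $i^\star$ (Theorem 1) |
|---:|---:|---:|---:|
| 39 | 38 | 39 | 39 |
| 79 | 76 | 78 | 79 |
| 199 | 190 | 194 | 196 |
| 999 | 950 | 959 | 964 |

The count also explains the minimum design size. For $k=1$, Lemma 1 allows two failures, and two can occur.

To see this, fix $m\ge2$ and let $\mathcal F$ be uniform on $\{1,\dots,p\}$ with the usual distance. Set $\mu_x(x)=0$ and $\mu_r(x)=-1/|x-r|$ for $r\ne x$. Let R&S always select the best decision, so that $R_i=\boldsymbol X_i$.

Two given covariates coincide with probability $1/p$, and two given distinct pairs have equal distances with probability at most $2/p$. As $p\to\infty$, the $n$ covariates are therefore distinct and have a unique closest pair with probability tending to one. On this event each gap is the reciprocal of an NN distance, so both members of the closest pair fail for $k=1$.

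By (1), the probability that the future gap exceeds even the largest leave-one-out gap tends to $2/n$. Thus, if $m+1<2/\alpha$, no order statistic has coverage $1-\alpha$ for all $p$, $\mathcal F$, and mean functions.

## 6. Discussion

The proof uses only two facts: the $m+1$ pairs are exchangeable, and each point's leave-one-out gap can be changed by deleting at most one other point. Theorem 1 and Corollary 1 therefore hold for exchangeable pairs and for any real-valued loss $L$. Like the original theorem, they are predesign guarantees, meaning that the probability averages over the database as well as the future covariate. We do not claim that $i^\circ$ is the smallest valid index for every i.i.d. design size.
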